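# THE EXACT STEP SIZE CONDITION FOR THE INCREMENTAL GRADIENT PROJECTION ALGORITHM WITH SEVERAL SMOOTH CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient projection algorithm of Shi, Ansari, Wen and Yao for minimizing a sum of convex functions over an intersection of closed convex sets in a Hilbert space. We assume that a solution exists, that the gradients are bounded along the iterates or grow at most linearly, and that the steps $\alpha_n$ tend to zero with divergent sum. Suppose that the sets are given by finitely many convex inequalities satisfying Slater's condition, and that all functions are smooth of order $1+\nu$ at the solutions, where $0<\nu\le1$. We prove that the whole sequence converges weakly to a solution if the steps have a majorant $b_n$ with $\sum|b_{n+1}^2-b_n^2|<\infty$ and $\sum\alpha_nb_n^{1+\nu}<\infty$. This condition is exact: whenever it fails, the algorithm diverges on some such problem in $\mathbb R^3$ with two half-spaces. For arbitrary closed convex sets, we obtain weak convergence of the whole sequence from square summable steps and the existence of Lagrange multipliers. An example shows that the original convergence theorem is false without a constraint qualification.

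**Keywords.** Composite minimization; Incremental gradient method; Parallel projections; Weak convergence; Step size.

**2020 Mathematics Subject Classification.** 90C25, 65K10, 47J25.

## 1. Introduction

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space $H$, and let $f_1,\dots,f_M:H\to\mathbb R$ be convex and Fréchet differentiable. We are concerned with the problem

$$\min f(x):=\sum_{j=1}^Mf_j(x)\quad\text{subject to}\quad x\in C:=\bigcap_{i=1}^NC_i.\tag{1.1}$$

Its solution set $S$ is assumed nonempty throughout, and $f^*$ denotes the optimal value. An important case is constrained least squares, where

$$f_j(x)=\tfrac12\|A_jx-y_j\|^2\tag{1.2}$$

with bounded linear operators $A_j$.

Shi, Ansari, Wen and Yao [14] proposed an algorithm for (1.1), recalled below as Algorithm 3.1. It makes one incremental pass through the $f_j$, with the weights of Bertsekas [4], and then averages the projections onto the $C_i$. The step sizes satisfy

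$$\alpha_n>0,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{1.3}$$

Their main result [14, Theorem 3.1] also assumes bounded gradients along the iterates and $\sum\alpha_n^2<\infty$. It asserts convergence to a solution in finite dimensions. In infinite dimensions it asserts weak convergence of a subsequence, and of the whole sequence if $\lim f(x_n)$ exists. The proof uses $f(x_n)\ge f^*$, although $x_n$ need not be feasible. Example 4.2 shows that the statement fails in $\mathbb R^3$, so some constraint qualification has to be added.

For $N=1$, convergence of the iterates with square summable steps is classical. See [5, 11] for incremental methods and [1] for the projected subgradient method in Hilbert space. For several sets, De Pierro and Helou Neto [7] and Xu and Roshchina [15] work in finite dimensions under (1.3) alone. They show that the cluster points of a bounded run are optimal, but not that there is only one. Penalty methods [2, 12, 13] give convergence of the iterates under the Attouch–Czarnecki condition. For a squared distance penalty, this condition again amounts to $\sum\alpha_n^2<\infty$.

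Without constraints and with Lipschitz gradients, the error of an incremental pass is of order $\alpha_n^3$. Mishchenko, Khaled and Richtárik [10] use this for convex problems. Li, Milzarek and Qiu [9] use it to prove stationarity of cluster points when $\sum\alpha_n^3<\infty$. These estimates do not cover averaged projections, which leave the feasible set by an amount of order $\alpha_n$.

Our aim is to determine exactly which steps make the algorithm converge when there are several smooth constraint sets. For $\nu\in(0,1]$, consider the following condition.

**(S$_\nu$)** There is a sequence $b_n\ge\alpha_n$ such that
$$\sum_n|b_{n+1}^2-b_n^2|<\infty\qquad\text{and}\qquad\sum_n\alpha_nb_n^{1+\nu}<\infty.$$

We assume (1.3) and a growth condition on the gradients that is weaker than the one in [14]. The results are as follows.

1. If the constraints are finitely many inequalities satisfying Slater's condition, and the data are smooth of order $1+\nu$ at the solutions, then (S$_\nu$) implies weak convergence of the whole sequence to a solution (Theorem 3.1(b)). We do not assume uniqueness, strict complementarity, bounded iterates or the existence of $\lim f(x_n)$.
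2. For every step sequence violating (S$_\nu$), the algorithm diverges on some problem of this class (Theorem 3.2).
3. For arbitrary closed convex sets, square summability and the existence of multipliers imply weak convergence of the whole sequence (Theorem 3.1(a)). This corrects [14, Theorem 3.1] and removes its hypothesis on $f(x_n)$.

Condition (S$_\nu$) is strictly weaker than square summability. For $\alpha_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$, it means $\gamma>1/(2+\nu)$. It also depends on the order of the steps, and this is an effect of having several sets. There are steps with $\sum\alpha_n^r<\infty$ for all $r>2$ that always work for one set but fail for two half-spaces (Example 4.1). To our knowledge, both the sufficiency and the necessity of (S$_\nu$) are new.

## 2. Preliminaries

We write $P_D$ for the projection onto a closed convex set $D$, and $N_D(x)$ for its normal cone at $x$. Thus $x-P_Dx\in N_D(P_Dx)$. We put $t_\pm=\max\{\pm t,0\}$. The letters $K$ and $c$ denote positive constants that may change from line to line.

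Let $\nu\in[0,1]$. A convex Fréchet differentiable function $G$ is *$\nu$-smooth at $z$* if
$$G(z+h)-G(z)-\langle\nabla G(z),h\rangle=O(\|h\|^{1+\nu})\qquad(h\to0).$$
This is automatic for $\nu=0$. It holds whenever $\nabla G$ is $\nu$-Hölder continuous near $z$.

**Lemma 2.1** (Opial; see [3]). *Suppose that $\lim\|x_n-z\|$ exists for each $z$ in a nonempty set $S$, and that all weak cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ converges weakly to a point of $S$.*

The next lemma is the standard consequence of the Moreau–Rockafellar sum rule and Farkas' lemma.

**Lemma 2.2.** *Let $D=\{x:G_l(x)\le0\text{ for all }l\}$, with finitely many convex Fréchet differentiable functions $G_l$. Suppose that every nonaffine $G_l$ is negative at some common point of $D$. Then, for $p\in D$, the cone $N_D(p)$ consists of the nonnegative combinations of the vectors $\nabla G_l(p)$ with $G_l(p)=0$.*

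**Lemma 2.3.** *Let $s_n\ge0$ and $0\le\delta_k\to0$. If*
$$s_m\le s_k+\delta_k\Big(1+\max_{k\le n<m}s_n\Big)$$
*for all large $k$ and all $m>k$, then $\{s_n\}$ has a finite limit.*

*Proof.* Fixing a large $k$ with $\delta_k\le1/2$ gives $s_m\le2s_k+1$ for all $m>k$. Hence $\limsup s_m\le s_k+K\delta_k$ for all large $k$. Now take the lower limit in $k$. □

**Lemma 2.4.** *Assume (1.3), and let $\nu\in(0,1]$.*

(i) *$\sum\alpha_n^2<\infty$ implies* (S$_\nu$)*, which implies $\sum\alpha_n^{2+\nu}<\infty$. For nonincreasing steps, the last two conditions are equivalent.*

(ii) *Under* (S$_\nu$)*, the indices can be partitioned into consecutive finite intervals $J_j$, with numbers $a_j\ge\max_{J_j}\alpha_n$, so that*
$$\sum_j\Big(a_j^2+a_j^{1+\nu}\sum_{n\in J_j}\alpha_n\Big)<\infty.$$

(iii) *Put $I_j=\{n:j\le\alpha_0+\dots+\alpha_{n-1}<j+1\}$. Then* (S$_1$) *is equivalent to $\sum_j\max_{I_j}\alpha_n^2<\infty$, where empty intervals are omitted.*

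*Proof.* (i) Use $b_n\ge\alpha_n$ for the second implication, and take $b_n=\alpha_n$ for the other assertions.

(ii) The sequence $b_n^2$ converges, and its limit is $0$ because $\sum\alpha_n=\infty$. Let $k_0=0$, and let $k_{j+1}$ be the first $n>k_j$ with $b_n\notin[b_{k_j}/2,2b_{k_j}]$. Put $J_j=[k_j,k_{j+1})$ and $a_j=2b_{k_j}$. Then $a_j^2\le\frac{16}3|b_{k_{j+1}}^2-b_{k_j}^2|$, and $a_j\le4b_n$ on $J_j$. Both series therefore converge.

(iii) We have $\sum_{I_j}\alpha_n\to1$. For sufficiency, take $b_n=\max_{i\in I_j}\alpha_i$ on $I_j$. Conversely, for large $j$,
$$\max_{I_j}\alpha_n^2\le\min_{I_j}b_n^2+\sum_{I_j}|b_{n+1}^2-b_n^2|\le\sum_{I_j}\big(2\alpha_nb_n^2+|b_{n+1}^2-b_n^2|\big).\qquad\square$$

## 3. Algorithm and Convergence Analysis

**Algorithm 3.1** ([14]). Fix $\mu\ge0$, weights $\beta_i>0$ with $\sum\beta_i=1$, and $x_0\in H$. Given $x_n$, set $x_{n,0}=x_n$ and

$$x_{n,j}=x_n-\alpha_n\sum_{k=1}^j\omega_{k,j}\nabla f_k(x_{n,k-1})\quad(1\le j\le M),\qquad x_{n+1}=\sum_{i=1}^N\beta_iP_{C_i}x_{n,M},$$

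where $\omega_{k,j}=(1+\mu+\dots+\mu^{j-k})/(1+\mu+\dots+\mu^{M-k})$.

Throughout this section we assume (1.3). We use the following hypotheses.

**(G)** Either $\sup_{n,j}\|\nabla f_j(x_{n,j-1})\|<\infty$, or there is $L$ such that $\|\nabla f_j(x)\|\le L(1+\|x\|)$ for all $x$ and $j$.

**(M)** There is $z_0\in C$ with $-\nabla f(z_0)\in N_{C_1}(z_0)+\dots+N_{C_N}(z_0)$.

**(H$_\nu$)** Each set has the form $C_i=\{x:G_l(x)\le0,\ l\in\Lambda_i\}$, where the $\Lambda_i$ are disjoint finite sets and the $G_l:H\to\mathbb R$ are convex and Fréchet differentiable. There is $\hat x\in C$ at which every nonaffine $G_l$ is negative. All $f_j$ and $G_l$ are $\nu$-smooth at each point of $S$.

The first alternative in (G) is the assumption of [14]. Condition (M) holds if $N=1$, if all the sets are polyhedral, or if their interiors have a common point.

Put
$$\eta_n=x_{n,M},\qquad\Gamma_n=\sum_j\|\nabla f_j(x_{n,j-1})\|,\qquad\varrho_n=\max_i\|\eta_n-P_{C_i}\eta_n\|,\qquad\beta=\min_i\beta_i.$$
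Since $0<\omega_{k,j}\le1=\omega_{k,M}$,

$$\eta_n=x_n-\alpha_n\sum_j\nabla f_j(x_{n,j-1}),\qquad\|x_{n,j}-x_n\|\le\alpha_n\Gamma_n.\tag{3.1}$$

Under the second alternative in (G), this gives $\Gamma_n\le2ML(1+\|x_n\|)$ as soon as $2ML\alpha_n\le1$. Convexity of the squared norm gives, for every $q\in H$,

$$\|x_{n+1}-q\|^2\le\|\eta_n-q\|^2-\beta\varrho_n^2+2\sum_i\beta_i\langle\eta_n-P_{C_i}\eta_n,\,q-P_{C_i}\eta_n\rangle.\tag{3.2}$$

The last sum is nonpositive if $q\in C$.

For a fixed $z\in S$, write $g=\nabla f(z)$ and $d_n=\sum_j\nabla f_j(x_{n,j-1})-g$. Then $x_n=\eta_n+\alpha_n(g+d_n)$, and so

$$\|\eta_n-z\|^2\le\|x_n-z\|^2-2\alpha_n\langle g+d_n,\eta_n-z\rangle.\tag{3.3}$$

**Lemma 3.1.** *Assume* (G)*. Let the $f_j$ be $\nu$-smooth at $z\in S$, where $\nu\in[0,1]$. For each $\kappa\ge0$ there are $K_\kappa,a_\kappa>0$ such that, whenever $\alpha_n\le a\le a_\kappa$,*
$$\kappa a\|d_n\|\le\langle d_n,\eta_n-z\rangle+K_\kappa a^{1+\nu}(1+\|x_n-z\|^2).$$

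*Proof.* Let $\phi_j(x)=f_j(x)-f_j(z)-\langle\nabla f_j(z),x-z\rangle\ge0$. Choose $h$ with $\|h\|\le\kappa a$ and $\langle d_n,h\rangle=\kappa a\|d_n\|$, and put $h_j=h+x_{n,j-1}-\eta_n$. By convexity,
$$\kappa a\|d_n\|-\langle d_n,\eta_n-z\rangle=\sum_j\langle\nabla\phi_j(x_{n,j-1}),z+h_j-x_{n,j-1}\rangle\le\sum_j\phi_j(z+h_j).$$
By (3.1), $\|h_j\|\le(\kappa+2\Gamma_n)a$. If $\Gamma_n$ is bounded, the claim follows from $\nu$-smoothness. Under linear growth, $\phi_j(z+y)\le K(\|y\|^{1+\nu}+\|y\|^2)$ for all $y$, and $\Gamma_n\le K(1+\|x_n-z\|)$. The claim follows again. □

The next proposition makes any hypothesis on $f(x_n)$ unnecessary. It needs no constraint qualification.

**Proposition 3.1.** *Assume* (G)*. If $\|x_n-z\|$ has a finite limit for every $z\in S$, then $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* The iterates are bounded, so $\Gamma_n\le\Gamma$ for some $\Gamma$. Fix $z\in S$. By (3.1) and (3.2), $\varrho_n\to0$, so all weak cluster points lie in $C$. With $F_n=\sum_jf_j(x_{n,j-1})$, the same formulas and convexity give
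$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n(F_n-f^*)+3\Gamma^2\alpha_n^2.$$

Let $\varepsilon>0$. For every large $n$ there is $m\ge n$ with
$$\sum_{n\le i<m}\alpha_i\le\varepsilon\qquad\text{and}\qquad F_m\le f^*+\varepsilon.$$
Otherwise, sum the preceding inequality from $n$ until the sum of the steps first exceeds $\varepsilon$. The squared distance to $z$ then drops by at least $\varepsilon^2$, which is impossible for large $n$.

Now let $x_{n_k}\rightharpoonup\bar x$. After passing to a subsequence, we find $m_k\ge n_k$ such that
$$\sum_{n_k\le i<m_k}\alpha_i\to0,\qquad\limsup_kF_{m_k}\le f^*,\qquad x_{m_k}\rightharpoonup\tilde x.$$
Weak lower semicontinuity of the $f_j$ and (3.1) give $\tilde x\in S$. Hence $\ell=\lim\|x_n-\tilde x\|^2$ exists. Since $\bar x\in C$, we also have
$$\|x_{m_k}-\bar x\|\le\|x_{n_k}-\bar x\|+\Gamma\sum_{n_k\le i<m_k}\alpha_i.$$
The square of the left side tends to $\ell+\|\bar x-\tilde x\|^2$. The square of the right side tends to $\ell-\|\bar x-\tilde x\|^2$. Therefore $\bar x=\tilde x\in S$, and Lemma 2.1 applies. □

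We now prove the main estimate. The usual argument loses $K\alpha_n^2$ at every iteration. We show that, apart from terms of higher order, this loss occurs only once on an interval of any length.

**Proposition 3.2.** *Assume* (G) *and* (H$_\nu$) *with $\nu\in(0,1]$, and let $z\in S$. There are $K,a_0>0$ such that, whenever $k<m$ and $\max_{k\le n<m}\alpha_n\le a\le a_0$,*

$$\|x_m-z\|^2\le\|x_k-z\|^2+K\big(a^2+\tau a^{1+\nu}X\big),\tag{3.4}$$

*where $\tau=\sum_{k\le n<m}\alpha_n$ and $X=1+\max_{k\le n<m}\|x_n-z\|^2$.*

*Proof.* Translate so that $z=0$. Until the last paragraph of the proof, the constants $K$ and $c$ do not depend on $n,k,m,a$ or on the parameters $T,\kappa$ introduced below.

*Step 1: splitting the constraints.* We use a partition of Goldman–Tucker type [8]. Put $g_l=\nabla G_l(0)$, and call $l$ active if $G_l(0)=0$. Define
$$\mathcal K=\{h:\langle g,h\rangle\le0,\ \langle g_l,h\rangle\le0\text{ for all active }l\},\qquad\Lambda^0=\{l\text{ active}:g_l\perp\mathcal K\}.$$
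Let $\Pi$ be the orthogonal projection onto the finite dimensional space $V=\operatorname{span}\{g_l:l\in\Lambda^0\}$, and let $Q=I-\Pi$. Note that $\mathcal K\subset V^\perp$.

By optimality and Lemma 2.2, $-g$ is a nonnegative combination of the active $g_l$. Pairing this identity with vectors of $\mathcal K$ shows that only indices in $\Lambda^0$ have positive coefficients. In particular, $g\in V$.

For each active $l\notin\Lambda^0$, some vector of $\mathcal K$ has negative inner product with $g_l$. Adding these vectors and scaling down, we obtain $w\in\mathcal K$ such that
$$\langle g_l,w\rangle<0\ \text{ for active }l\notin\Lambda^0,\qquad G_l(w)<0\ \text{ for all }l\notin\Lambda^0.$$

We also have

$$\|h\|\le K\Big(\langle g,h\rangle_++\sum_{l\in\Lambda^0}\langle g_l,h\rangle_+\Big)\qquad(h\in V).\tag{3.5}$$

Indeed, if the right side vanishes, then $h+tw\in\mathcal K$ for large $t$. Thus $h\in V\cap V^\perp=\{0\}$. Compactness of the unit sphere of $V$ gives (3.5).

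*Step 2: two one-step inequalities.* Fix $n$. For $l\in\Lambda_i$, put
$$p_l=P_{C_i}\eta_n,\qquad u_l=\nabla G_l(p_l),\qquad\sigma_l=\langle u_l,p_l\rangle.$$
By Lemma 2.2, $\beta_i(\eta_n-P_{C_i}\eta_n)=\sum_{l\in\Lambda_i}\lambda_lu_l$, with $\lambda_l\ge0$ and $\lambda_lG_l(p_l)=0$. Hence

$$x_{n+1}-x_n=-\alpha_n(g+d_n)-\sum_l\lambda_lu_l.\tag{3.6}$$

All statements about $u_l$ and $\sigma_l$ below concern indices with $\lambda_l>0$. For these, convexity gives $\langle u_l,y\rangle\le\sigma_l+G_l(y)$ for every $y$. Taking $y=0$, $y$ near $0$, $y=w$ and $y=\hat x$, we obtain

$$\sigma_l\ge0,\qquad\|u_l\|\le K(1+\sigma_l),\tag{3.7}$$

$$t\|u_l-g_l\|\le\sigma_l+Kt^{1+\nu}\qquad(l\in\Lambda^0,\ t>0\text{ small}),\tag{3.8}$$

$$\langle u_l,w\rangle\le\sigma_l-c\quad(l\notin\Lambda^0),\qquad\langle u_l,\hat x\rangle\le\sigma_l-c\quad(G_l\text{ nonaffine}).\tag{3.9}$$

For affine $G_l$ we have $u_l=g_l$ and $\langle u_l,\hat x\rangle\le\sigma_l$.

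Define
$$D_n=\alpha_n\langle d_n,\eta_n\rangle+\sum_l\lambda_l\sigma_l,\qquad e_n=\alpha_n\|d_n\|+\sum_l\lambda_l\sigma_l+\sum_{l\in\Lambda^0}\lambda_l\|u_l-g_l\|,$$
$$\lambda_n^+=\sum_{l\notin\Lambda^0}\lambda_l,\qquad\lambda_n^*=\sum_{G_l\text{ nonaffine}}\lambda_l,\qquad\theta_n=\|\Pi x_{n+1}\|+2\varrho_n.$$
The points $\eta_n$ and $p_l$ all lie within distance $\theta_n$ of $Qx_{n+1}$.

For every $l\in\Lambda^0$, convexity gives $\langle g_l,p_l\rangle\le0$. Thus $\langle g_l,\eta_n\rangle\le K\varrho_n$, and consequently $\langle g,\eta_n\rangle\ge-K\varrho_n$. Applying (3.5) to $\Pi\eta_n$ yields
$$\langle g,\eta_n\rangle\ge c\theta_n-K\varrho_n.$$
Insert this into (3.3), and use (3.2) with $q=0$ and Young's inequality. There are constants $c_1,K_1>0$ such that

$$\|x_{n+1}\|^2-\|x_n\|^2\le-2D_n-2c_1(\alpha_n\theta_n+\varrho_n^2)+K_1\alpha_n^2.\tag{3.10}$$

For $l\in\Lambda^0$, we have
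$$\langle u_l,Qx_{n+1}\rangle=\langle u_l-g_l,Qx_{n+1}\rangle\ge\sigma_l-\theta_n\|u_l-g_l\|.$$
For the other indices, $\langle u_l,Qx_{n+1}\rangle\ge\sigma_l-\theta_n\|u_l\|$. Also $\langle d_n,Qx_{n+1}\rangle\ge\langle d_n,\eta_n\rangle-\theta_n\|d_n\|$. Since $Qg=0$, formulas (3.6) and (3.7) give

$$\|Qx_{n+1}\|^2-\|Qx_n\|^2\le2\langle Qx_{n+1},x_{n+1}-x_n\rangle\le-2D_n+K\theta_n(e_n+\lambda_n^+).\tag{3.11}$$

*Step 3: a Lyapunov function.* Put $R_0=K_1/c_1$, $R=R_0(1+2/\sqrt{c_1})$ and
$$W(x)=\|Qx\|^2+\max\{\|\Pi x\|^2,R_0^2a^2\}.$$
Then $\|x\|^2\le W(x)\le\|x\|^2+R_0^2a^2$. Moreover, $K_1\alpha_n^2\le c_1\alpha_n\theta_n$ whenever $\theta_n\ge R_0a$.

If $\|\Pi x_{n+1}\|\ge R_0a$, then $W(x_{n+1})=\|x_{n+1}\|^2$. If $\|\Pi x_{n+1}\|<R_0a$ but $\theta_n>Ra$, then $c_1\varrho_n^2\ge R_0^2a^2$. In both cases, (3.10) yields
$$W(x_{n+1})-W(x_n)\le-2D_n-c_1(\alpha_n\theta_n+\varrho_n^2).$$
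In the remaining case, $\theta_n\le Ra$, and $W(x_{n+1})-W(x_n)$ is at most the left side of (3.11).

Let $T\ge R$ be a parameter. Put $B_n=\alpha_n\theta_n+\varrho_n^2$ if $\theta_n>Ta$, and $B_n=0$ otherwise. In all cases,

$$W(x_{n+1})-W(x_n)\le-2D_n-c_1B_n+Ka(e_n+\lambda_n^+).\tag{3.12}$$

We next dispose of an initial part of the interval. As long as $\theta_n>Ra$, (3.10) and Lemma 3.1 with $\kappa=0$ give
$$\|x_{n+1}\|^2-\|x_n\|^2\le K\alpha_na^{1+\nu}X.$$
The first iteration with $\theta_n\le Ra$, if there is one, satisfies the same bound with the extra term $K_1a^2$. It therefore suffices to treat the iterations after that one. Renaming $k$, we assume from now on that $\theta_{k-1}\le Ra$.

*Step 4: the displacement.* Put
$$E=\sum_{k\le n<m}e_n,\qquad B=\sum_{k\le n<m}B_n,\qquad Z=Ta+E+\frac B{Ta}.$$
We claim that, for all sufficiently large $T$,

$$\|x_m-x_k\|\le KZ.\tag{3.13}$$

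Since $\theta_{k-1}\le Ra$, each $C_i$ has a point within distance $Ra$ of $Qx_k$. Hence, at each iteration $n\in[k,m)$,
$$\langle u_l,Qx_k-p_l\rangle\le Ra\|u_l\|\le Ka(1+\sigma_l).$$
By (3.9), we can fix $K'$ so large that
$$\langle u_l,Qx_k+K'a\hat x-p_l\rangle\le Ka\sigma_l\qquad(G_l\text{ nonaffine}).$$
Take $T\ge\max\{1,R,K'\|\hat x\|\}$, and set
$$q=Qx_k+K'a\hat x+K''Ta\,w.$$
Then $\|\Pi q\|\le Ta$. By (3.7) and (3.9), we can fix $K''$, independently of $T$, so that

$$\langle u_l,q-p_l\rangle+6Ta\|u_l\|\le KTa\,\sigma_l\qquad(l\notin\Lambda^0).\tag{3.14}$$

We also have

$$\langle u_l,q-p_l\rangle\le KTa\,(\sigma_l+\|u_l-g_l\|)\qquad(l\in\Lambda^0).\tag{3.15}$$

For nonaffine $G_l$, this follows from the choice of $K'$ and from $\langle u_l,w\rangle=\langle u_l-g_l,w\rangle$. For affine $G_l$, we have $G_l=\langle g_l,\cdot\rangle$, and the left side equals $K'aG_l(\hat x)\le0$.

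Consider the 1-Lipschitz function
$$U(x)=\Big(\|Q(x-q)\|^2+\max\{\|\Pi(x-q)\|^2,4T^2a^2\}\Big)^{1/2},$$
and write $U_n=U(x_n)$. Then $U_n\ge\max\{\|x_n-q\|,2Ta\}$ and $U_k\le KTa$. To prove (3.13), it is enough to show that

$$U_{n+1}\le U_n+K\big(e_n+B_n/(Ta)\big).\tag{3.16}$$

There are three cases.

- Suppose $\varrho_n>Ta$. Then $B_n\ge Ta(\alpha_n+\varrho_n)$ and $\|x_{n+1}-x_n\|\le\alpha_n\|g\|+e_n+\varrho_n$. These give (3.16).

- Suppose $\|\Pi(x_{n+1}-q)\|>2Ta$. Then $\theta_n>Ta$, so $B_n\ge Ta\,\alpha_n$. Also $U_{n+1}=\|x_{n+1}-q\|$. By (3.2), (3.14) and (3.15),
$$U_{n+1}^2\le(U_n+\alpha_n\|g\|+e_n)^2+KTa\,e_n.$$
Since $U_n\ge2Ta$, this implies (3.16).

- In the remaining case, $\theta_n\le5Ta$. Put $y=Q(x_{n+1}-q)$. Then $\|y+q-p_l\|\le\theta_n+\|\Pi q\|\le6Ta$. Thus (3.14) gives $-\langle u_l,y\rangle\le KTa\,\sigma_l$ for $l\notin\Lambda^0$. Using (3.6) and $y\perp V$, we get
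$$U_{n+1}^2-U_n^2\le2\langle y,x_{n+1}-x_n\rangle\le2\|y\|e_n+KTa\,e_n\le KU_{n+1}e_n.$$
Hence $U_{n+1}\le U_n+Ke_n$.

This proves (3.16), and therefore (3.13).

*Step 5: conclusion.* Pair (3.6) with $w$ and with $\hat x$. By (3.9),
$$\langle w,x_{n+1}-x_n\rangle\ge c\lambda_n^+-Ke_n,\qquad\langle\hat x,x_{n+1}-x_n\rangle\ge c\lambda_n^*-K(e_n+\alpha_n).$$
Summing and using (3.13), we obtain

$$\sum_{k\le n<m}\lambda_n^+\le KZ,\qquad\sum_{k\le n<m}\lambda_n^*\le K(Z+\tau).\tag{3.17}$$

Let $\kappa\ge1$, and let $a$ be small enough in terms of $\kappa$. Use Lemma 3.1, the bound $\kappa a\sigma_l\le\sigma_l/2$, and (3.8) with $t=2\kappa a$ for the nonaffine constraints in $\Lambda^0$. They give
$$\kappa a\,e_n\le D_n+K_\kappa a^{1+\nu}(\alpha_nX+\lambda_n^*).$$
Now sum (3.12) and apply (3.17). With a larger $K_\kappa$, still independent of $T$,
$$W(x_m)-W(x_k)\le-2\kappa aE-c_1B+(K+K_\kappa a^\nu)\,aZ+K_\kappa\tau a^{1+\nu}X.$$

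With $K$ as in this last inequality, put $K_0=K+1$. Fix $\kappa=K_0$, and fix an admissible $T\ge K_0/c_1$. Since $\nu>0$, we can choose $a_0$ so small that also $K_\kappa a_0^\nu\le1$. Because $aZ=Ta^2+aE+B/T$, the total contribution of $E$ and $B$ is nonpositive. Hence
$$W(x_m)-W(x_k)\le K_0Ta^2+K_\kappa\tau a^{1+\nu}X,$$
and (3.4) follows. □

**Theorem 3.1.** *Let $S\neq\emptyset$, let $\{x_n\}$ be generated by Algorithm 3.1, and assume (1.3) and* (G)*. The whole sequence $\{x_n\}$ converges weakly to a solution of (1.1) in each of the following cases.*

(a) *Condition* (M) *holds and $\sum\alpha_n^2<\infty$.*

(b) *Conditions* (H$_\nu$) *and* (S$_\nu$) *hold for some $\nu\in(0,1]$.*

*In particular, the convergence is in norm if $H$ is finite dimensional.*

*Proof.* By Proposition 3.1, it suffices to prove that $\|x_n-z\|$ has a finite limit for each $z\in S$.

(a) Write $-\nabla f(z_0)=\sum v_i$ with $v_i\in N_{C_i}(z_0)$. Then
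$$f(z)\ge f(z_0)+\langle\nabla f(z_0),z-z_0\rangle\ge f(z_0)\ge f(z),$$
so equality holds throughout. Thus $z$ minimizes $f-\langle\nabla f(z_0),\cdot\rangle$ on $H$. It follows that $g=\nabla f(z_0)$ and $\langle g,z-z_0\rangle=0$. Consequently,
$$\langle g,\eta_n-z\rangle=-\sum_i\langle v_i,\eta_n-z_0\rangle\ge-K\varrho_n.$$
Combine this with (3.2), (3.3) and Lemma 3.1, taking $\nu=\kappa=0$ and $a=\alpha_n$. For large $n$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+K\alpha_n^2(1+\|x_n-z\|^2).$$
Lemma 2.3 applies.

(b) Take the intervals $J_j$ and the numbers $a_j$ of Lemma 2.4(ii). For large $k$ and any $m>k$, apply Proposition 3.2 to each nonempty interval $J_j\cap[k,m)$, with $a=a_j$, and add the results. This gives the hypothesis of Lemma 2.3 for $s_n=\|x_n-z\|^2$. Here $\delta_k$ is a constant multiple of a tail of the series in Lemma 2.4(ii). □

**Remark 3.1.** For comparison, let $N=1$, let $C$ be any closed convex set, and let the $f_j$ be $\nu$-smooth on $S$. Since $z=P_C(z-\alpha_ng)$ for $z\in S$, nonexpansiveness gives
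$$\|x_{n+1}-z\|^2\le\|x_n-z-\alpha_nd_n\|^2\le\|x_n-z\|^2-2\alpha_n\langle d_n,\eta_n-z\rangle+2\alpha_n^2\|g\|\|d_n\|.$$
Apply Lemma 3.1 with $\kappa=\|g\|$ and $a=\alpha_n$, then Lemma 2.3 and Proposition 3.1. Under (1.3) and (G), the condition $\sum\alpha_n^{2+\nu}<\infty$ then suffices for weak convergence, in whatever order the steps are taken. For $\nu=1$ this argument is close to the estimates of [10].

We now show that (S$_\nu$) cannot be weakened for any step sequence. The construction makes the data favour different solutions at different scales. Cominetti, Roshchina and Williamson [6] used this idea for under-relaxed projections.

**Theorem 3.2.** *Let $\nu\in(0,1]$, and suppose that $\{\alpha_n\}$ satisfies (1.3) but not* (S$_\nu$)*. In $\mathbb R^3$, with coordinates $(s,y,t)$, take*
$$C_1=\{t\ge0\},\qquad C_2=\{y+t\ge0\},\qquad\beta_1=\beta_2=\tfrac12,\qquad M=1,\qquad x_0=0.$$
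*There is a convex function $f$ with bounded, $\nu$-Hölder continuous gradient such that $S$ is a compact segment and the sequence generated by Algorithm 3.1 does not converge.*

*Proof.* Put $p=1+\nu$. Call a $C^2$ function $\psi:\mathbb R\to[-1,1]$ a *profile* if $|\psi'|\le1$ and $|\psi''|\le1$.

*Step 1: a family of objectives.* Given a profile $\psi$, define
$$h_0(s,y)=|y|^p\Big(1+\varepsilon\big(s-\psi(-\log|y|)\big)^2\Big),\qquad h_0(s,0)=0.$$
This function is $C^1$. For $|s|\le5$ and $y\ne0$, differentiation gives
$$\partial_{ss}h_0=2\varepsilon|y|^p,\qquad|\partial_{sy}h_0|\le K\varepsilon|y|^{p-1},\qquad\big|\partial_{yy}h_0-p\nu|y|^{p-2}\big|\le K\varepsilon|y|^{p-2},$$
where $K$ does not depend on $\psi$ or $\varepsilon$. Fix $\varepsilon>0$ so small that the Hessian is positive semidefinite there for every profile.

Write $r=\sqrt{s^2+y^2}$. Take a smooth radial cutoff $0\le\chi\le1$, equal to $1$ for $r\le3$ and to $0$ for $r\ge4$. Put
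$$\Theta=\sqrt{1+(r-2)_+^2}-1,\qquad h=\varepsilon_0(\chi h_0+A\Theta).$$
The function $\Theta$ is convex and has a bounded Lipschitz gradient. Its Hessian is uniformly positive definite on the annulus $3\le r\le4$. Off the axis $y=0$, the Hessian of $\chi h_0$ is bounded below on this annulus and is positive semidefinite elsewhere. For large $A$, therefore, $h$ is convex on both sides of the axis. Being $C^1$, it is convex on $\mathbb R^2$.

Choose $\varepsilon_0>0$ so that $\|\nabla h\|\le1/6$. Both $A$ and $\varepsilon_0$ can be chosen independently of $\psi$. The compactly supported map $\nabla(\chi h_0)$ has a bounded $s$-derivative, and its $y$-derivative is $O(|y|^{\nu-1})$. Hence $\nabla h$ is $\nu$-Hölder continuous. As $h$ is even in $y$, we get $|\partial_yh|\le K|y|^\nu$.

Set $f(s,y,t)=t+h(s,y)$. Since $h\ge0$ vanishes exactly on $[-2,2]\times\{0\}$, we have $S=[-2,2]\times\{(0,0)\}$.

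*Step 2: the iterates.* Write $x_n=(s_n,y_n,t_n)$, and put $y'=y_n-\alpha_n\partial_yh(s_n,y_n)$ and $t'=t_n-\alpha_n$. The algorithm reads
$$s_{n+1}=s_n-\alpha_n\partial_sh(s_n,y_n),$$
$$y_{n+1}=y'+\tfrac14(y'+t')_-,\qquad t_{n+1}=t'+\tfrac12(t')_-+\tfrac14(y'+t')_-.$$
Suppose that $y_n\ge0\ge t_n$. Then $t'\le-\alpha_n$ and $y'\ge-\alpha_n/6\ge t'/6$. Therefore
$$t_{n+1}\le\tfrac12t'+\tfrac7{24}|t'|<0,\qquad y_{n+1}\ge\tfrac34y'-\tfrac14t'\ge\alpha_n/8.$$
By induction, for all $n$,

$$y_{n+1}\ge\alpha_n/8,\qquad y_{n+1}\ge y_n-K\alpha_ny_n^\nu.\tag{3.18}$$

*Step 3: eventually constant profiles.* Suppose that $\psi$ equals $\varsigma\in\{-1,1\}$ near $+\infty$, and that $\{x_n\}$ converges. By Proposition 3.1, the limit is $(\bar s,0,0)$ with $|\bar s|\le2$. We claim that $\varsigma\bar s\ge1$.

Assume that $\varsigma\bar s<1$. Near $(\bar s,0)$ we have
$$-\varsigma\,\partial_sh_0=2\varepsilon|y|^p(1-\varsigma s)\ge c|y|^p.$$
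Also $-\varsigma\,\partial_s\Theta\ge0$ there, because $\Theta$ vanishes near $(\bar s,0)$ unless $\varsigma\bar s=-2$. Thus $\varsigma(s_{n+1}-s_n)\ge c\alpha_ny_n^p$ for large $n$, and so $\sum\alpha_ny_n^p<\infty$.

By (3.18), $(y_n^2-y_{n+1}^2)_+\le K\alpha_ny_n^p$. Since $\{y_n\}$ is bounded, it follows that $\sum|y_{n+1}^2-y_n^2|<\infty$.

If $y_{n+1}\le2y_n$, then $\alpha_ny_{n+1}^p\le4\alpha_ny_n^p$. Otherwise,
$$\alpha_ny_{n+1}^p\le8y_{n+1}^{2+\nu}\le K(y_{n+1}^2-y_n^2).$$
Hence $\sum\alpha_ny_{n+1}^p<\infty$. The sequence $b_n=8y_{n+1}$ therefore satisfies (S$_\nu$), which is a contradiction. The claim follows.

*Step 4: an oscillating profile.* If some profile that is eventually equal to $1$ or to $-1$ gives a nonconvergent run, we are done. Assume that none does, and start with $\psi_1\equiv-1$.

Suppose that $\psi_k$ is eventually equal to $(-1)^k$. By Step 3, its run has an index $n_k$, larger than those already chosen, with $(-1)^ks_{n_k}>1/2$. The run up to $n_k$ depends on the profile only near the finitely many points $-\log y_n$ with $1\le n<n_k$. Choose $L_k>k$ larger than these points and than all earlier $L_j$, and so large that $\psi_k$ is constant on $[L_k,\infty)$. Let $\psi_{k+1}$ be a profile that agrees with $\psi_k$ on $(-\infty,L_k]$ and is eventually equal to $(-1)^{k+1}$.

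The functions $\psi_k$ stabilize on every half-line $(-\infty,L]$, so they define a profile $\psi$. Its run satisfies $(-1)^ks_{n_k}>1/2$ for every $k$, and hence does not converge. □

The problems in Theorem 3.2 satisfy (G) and (H$_\nu$). Combining the two theorems with Lemma 2.4 gives the exact criterion.

**Corollary 3.1.** *Let $\nu\in(0,1]$, and let the steps satisfy (1.3). The following are equivalent.*

(i) *On every solvable problem satisfying* (H$_\nu$)*, every run of Algorithm 3.1 satisfying* (G) *converges weakly to a solution.*

(ii) *Condition* (S$_\nu$) *holds.*

*For nonincreasing steps, these are equivalent to $\sum\alpha_n^{2+\nu}<\infty$. For $\nu=1$ and arbitrary steps, they are equivalent to $\sum_j\max_{I_j}\alpha_n^2<\infty$.*

The functions (1.2) have Lipschitz gradients, so they satisfy (G) and are 1-smooth. This gives a least squares result without the positive definiteness assumed in [14, Theorem 3.2]. Its conclusion is weak rather than strong convergence, and it asks more of the steps.

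**Corollary 3.2.** *Let the $f_j$ be given by (1.2), and let each $C_i$ be a polyhedron or a closed ball. Assume that $S\ne\emptyset$ and that some point of $C$ lies in the interior of every ball. If (1.3) and* (S$_1$) *hold, then Algorithm 3.1 converges weakly to a solution. This applies to $\alpha_n=(n+1)^{-\gamma}$ for every $\gamma\in(1/3,1]$.*

## 4. Examples

The first example shows that the order of the steps matters.

**Example 4.1.** For $k=1,2,\dots$, take one step of size $k^{-1/2}$, followed by $k^2$ steps of size $k^{-2}$. Then (1.3) holds, and $\sum\alpha_n^r<\infty$ for every $r>2$.

Let $b_n\ge\alpha_n$ and $\nu\in(0,1]$. If $b_n\ge k^{-1/2}/2$ throughout the $k$th group, this group contributes at least $1/(4k)$ to $\sum\alpha_nb_n^{1+\nu}$. Otherwise, it contributes at least $3/(4k)$ to $\sum|b_{n+1}^2-b_n^2|$. Hence (S$_\nu$) fails.

By Theorem 3.2, the algorithm diverges for two half-spaces and some convex objective with Lipschitz gradient. On the same problem, it converges if the steps are sorted in nonincreasing order (Corollary 3.1). It also converges with the unsorted steps if one projects directly onto $C_1\cap C_2$ (Remark 3.1).

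The second example shows that (M) cannot simply be deleted from Theorem 3.1(a). It uses the familiar geometry of a cone touching a plane along a ray.

**Example 4.2.** In $\mathbb R^3$, let
$$C_1=\{(s,y,t):s,t\ge0,\ y^2\le2st\},\qquad C_2=\{t=0\},\qquad f(s,y,t)=-y.$$
Take $M=1$, $\beta_1=\beta_2=1/2$ and $\alpha_n=(n+1)^{-3/5}$. Then $S=C=\{(s,0,0):s\ge0\}$, and all hypotheses of [14, Theorem 3.1] hold. We show that every run is unbounded.

Suppose that $x_n=(s_n,y_n,t_n)$ is bounded, and put $\tau_m=\sum_{n<m}\alpha_n$, which is of order $m^{2/5}$. Since $C_1$ is a self-dual cone,
$$v_n:=P_{C_1}\eta_n-\eta_n\in C_1.$$
By (3.2) with $q=0$, we have $\sum_{n<m}\|v_n\|^2=O(\tau_m)$.

Write $\sum_{n<m}v_n=(\xi_m,\upsilon_m,\zeta_m)\in C_1$. The projection onto $C_2$ changes only the third coordinate, so
$$\xi_m=2(s_m-s_0)=O(1),\qquad\upsilon_m=2(y_m-y_0)-2\tau_m.$$
The Cauchy–Schwarz inequality gives $\zeta_m=O(\sqrt{m\tau_m})=O(m^{7/10})$. The inequality $\upsilon_m^2\le2\xi_m\zeta_m$ now forces $m^{4/5}=O(m^{7/10})$, which is false. Thus [14, Theorem 3.1(a)] does not hold as stated.
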